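# LATENT CLUSTER IDENTIFICATION VIA RECIPROCITY: A SHORT PROOF OF THE TRIPLET DIFFERENCE THEOREM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Triplet Difference theorem states that two indicators in a linear latent causal model have the same latent parent exactly when a certain ratio of cumulants agrees for the two against every reference variable. We give a short, self-contained proof. If the parents differ, take one reference from each cluster and multiply the two constraints. The third-order cumulants cancel, leaving equality in the Cauchy–Schwarz inequality for two distinct latent variables, which is impossible. The proof needs no mixing matrix, causal order or genericity assumption. It also replaces a step of the original argument that fails on an explicit example. The same identities prove the companion theorem on causal order, and we determine exactly which higher-order versions of the cluster criterion hold without exceptional parameters.

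## 1 INTRODUCTION

Learning causal relations among latent variables usually starts by deciding which observed variables measure the same latent variable. Tetrad constraints do this with three pure indicators per latent variable (Silva et al., 2006). Under non-Gaussian noise, the Triad constraint needs only two, but it requires independence tests (Cai et al., 2019).

Anonymous (2027) replaces these tests by an algebraic statistic, the *Triplet Difference* (TD). The main result of that work, its Theorem 5.1, characterizes causal clusters by vanishing TDs. The argument given there, the only earlier one we know, has two drawbacks. (1) It expands every cumulant over all latent noises, so that TD becomes a difference of quotients involving six sums. (2) For the converse, it orders the two latent parents and asserts that a reference below the later one gives a nonzero TD. This assertion can fail (Example B.1).

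Both drawbacks disappear if the two parents are treated symmetrically. TD is a difference of two values of a ratio $Q$, and whenever both factors are defined,
$$Q(U,V)\,Q(V,U)=\operatorname{Cov}(U,V)^2 .$$
Suppose that children of distinct latent variables $L_a$ and $L_b$ pass the test. A reference below $L_a$ gives $Q(L_b,L_a)=\operatorname{Var}(L_a)$, and a reference below $L_b$ gives $Q(L_a,L_b)=\operatorname{Var}(L_b)$. So $L_a$ and $L_b$ are perfectly correlated, a contradiction.

This paper makes three contributions. (1) We prove the cluster theorem in this way, for all parameter values at which the statistic is defined (Theorem 5.1). (2) We settle its validity for every higher-order TD (Proposition 5.2). (3) We derive the causal order theorem from the same identities (Theorem 5.4). The two theorem statements are due to Anonymous (2027), and we keep their numbers.

## 2 PRELIMINARY

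### 2.1 LINEAR LATENT CAUSAL MODEL

The latent vector $\mathbf L$ and the observed vector $\mathbf X$ satisfy
$$\mathbf L=\mathbf A\mathbf L+\mathbf E_{\mathbf L},\qquad \mathbf X=\mathbf B\mathbf L+\mathbf E_{\mathbf X},\tag{1}$$
where the graph of $\mathbf A$ is acyclic. The noises are mutually independent and centered, with positive variances and finite moments up to the order in use.

Write $X_i=S_i+E_{X_i}$, where $S_i=(\mathbf B\mathbf L)_i$. We call $X_i$ a *pure child* of $L_a$ if $S_i=b_iL_a$ with $b_i\ne0$. The pure children of one latent variable form a *causal cluster*.

**Assumption 2.1 (Purity).** No observed variable is a parent of another, as is already implicit in Eq. (1).

**Assumption 2.2 (Two pure children).** Every latent variable has two or more pure children.

The vector $(\mathbf I-\mathbf A)\mathbf L=\mathbf E_{\mathbf L}$ has a nonsingular covariance matrix, so $\mathbf L$ does too. The Cauchy–Schwarz inequality is therefore strict:
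$$\operatorname{Cov}(L_a,L_b)^2<\operatorname{Var}(L_a)\operatorname{Var}(L_b)\qquad(a\ne b).\tag{2}$$

*Remark 2.3.* We make explicit two conventions of Anonymous (2027), neither of which can be dropped.

- The variables being compared each have a single latent parent, as they do throughout the proofs in that paper. Otherwise no graphical definition of a cluster makes the theorem true (Example B.2). We allow the remaining observed variables any number of latent parents.
- A TD is *defined* only if its denominators are nonzero. Non-Gaussianity alone does not ensure this, since symmetric noises make all third-order cumulants zero. Once the denominators are nonzero, we make no use of non-Gaussianity.

### 2.2 CUMULANTS

Let $\mathcal C(U^s,V^t)$ denote the joint cumulant of $s$ copies of $U$ and $t$ copies of $V$. For centered variables, $\mathcal C(U,V)=\mathbb E[UV]$ and $\mathcal C(U,V^2)=\mathbb E[UV^2]$.

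We use two standard facts (Brillinger, 2001, Section 2.3). Cumulants are multilinear, and a cumulant is zero if its arguments split into two nonempty groups that are independent of each other. Hence, if $F$, $G$ and the pair $(U,V)$ are mutually independent, then
$$\mathcal C\big((\alpha U+F)^s,(\beta V+G)^t\big)=\alpha^s\beta^t\,\mathcal C(U^s,V^t)\qquad(s,t\ge1).\tag{3}$$
Indeed, in any term of the multilinear expansion that contains $F$, the copies of $F$ are independent of the remaining arguments, and there are at least $t$ of those. The term is thus zero, and likewise for $G$.

## 3 MOTIVATION: ONE CUMULANT SLOPE AND TWO REGRESSION SLOPES

The least-squares slope of $V$ on $U$ and that of $U$ on $V$ multiply to the squared correlation. This is a classical fact (see Rodgers & Nicewander, 1988). The two slopes are therefore reciprocal only when the correlation is perfect.

The cumulant slope $\mathcal C(U,V^2)/\mathcal C(U^2,V)$ of Geary (1942) behaves differently: exchanging $U$ and $V$ turns it into its reciprocal. For imperfectly correlated variables, it can agree with the least-squares slope in one direction, but never in both.

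For children of two distinct latent variables, a vanishing TD with a reference from either cluster expresses one of these agreements. Assumption 2.2 supplies a reference for each direction.

## 4 TRIPLET DIFFERENCE: THREE IDENTITIES

**Definition 4.1 (Triplet Difference; Anonymous, 2027).** For distinct $i,j,k$, let
$$Q(U,V):=\frac{\mathcal C(U,V^2)\,\mathcal C(U,V)}{\mathcal C(U^2,V)},\qquad \tau_{(i,j|k)}:=Q(X_i,X_k)-Q(X_j,X_k).$$

For $\alpha,\beta\ne0$ and $F,G$ as in Eq. (3), each of the following holds whenever its left side is defined:
$$Q(\alpha U+F,\ \beta V+G)=\beta^2\,Q(U,V),\tag{4}$$
$$Q(U,U)=\operatorname{Var}(U),\tag{5}$$
$$Q(U,V)\,Q(V,U)=\operatorname{Cov}(U,V)^2.\tag{6}$$
Eq. (4) follows from Eq. (3), which multiplies the numerator by $\alpha^2\beta^3$ and the denominator by $\alpha^2\beta$. In Eqs. (5) and (6), the third-order cumulants cancel. We call Eq. (6) *reciprocity*.

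**Definition 4.2 (Higher-order TD; Anonymous, 2027).** For $1\le m\le n-2$, define $\tau^{(n)}_{(i,j|k)}$ by replacing $Q$ with
$$Q_{n,m}(U,V):=\frac{\mathcal C(U^m,V^{n-m})\,\mathcal C(U,V)}{\mathcal C(U^{m+1},V^{n-m-1})}.$$

The bound $m\le n-2$, implicit in the original, keeps measurement noise out of the denominator. Eqs. (4) and (5) hold for every $Q_{n,m}$ for the same reasons as before. The cancellation in Eq. (6) carries over when $n=2m+1$.

## 5 RECIPROCITY BASED IDENTIFICATION OF LATENT CAUSAL STRUCTURE

We treat clusters first and causal order second. The proofs are in Appendix A.

### 5.1 IDENTIFICATION OF CAUSAL CLUSTERS

**Theorem 5.1.** *In model (1) with Assumptions 2.1 and 2.2, let $X_i\ne X_j$ be pure children of $L_a$ and $L_b$, respectively.*

*(a) If $a=b$, every defined $\tau_{(i,j|k)}$ is zero.*

*(b) If $a\ne b$, choose any pure children $X_u\ne X_i$ of $L_a$ and $X_v\ne X_j$ of $L_b$. Then $\tau_{(i,j|u)}$ and $\tau_{(i,j|v)}$ cannot both be zero.*

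*Consequently, when the TDs are defined, $X_i$ and $X_j$ lie in one cluster if and only if $\tau_{(i,j|k)}=0$ for all $k\notin\{i,j\}$.*

The last sentence is the theorem of Anonymous (2027). Part (b) shows that only two references matter, so any other reference with an undefined TD may be skipped.

The original theorem is stated at order three, but its proof is written for $\tau^{(n)}$. The next result gives the exact scope of that extension.

**Proposition 5.2.** *In Theorem 5.1, replace $\tau$ by $\tau^{(n)}$, where $1\le m\le n-2$.*

*(i) Part (a) always holds. If $n=2m+1$, the whole theorem holds.*

*(ii) For every $(n,m)$, part (b) holds generically, in the following sense. Label the pair so that $L_b$ is not an ancestor of $L_a$. Fix $\mathbf A$, $\mathbf B$ and the laws of all noises except $E_{L_b}$. Then $\tau^{(n)}_{(i,j|v)}$ vanishes for at most one value of $\operatorname{Var}(E_{L_b})$.*

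*(iii) If $n\ne2m+1$, exceptions do occur. There is a model with non-Gaussian noises in which $X_i$ and $X_j$ are correlated and lie in different clusters, yet every $\tau^{(n)}_{(i,j|k)}$ is defined and zero.*

**Example 5.3.** Let $L_1$ have pure children $X_1,X_2$ and let $L_2$ have pure children $X_3,X_4$. Take all loadings and both latent variances to be $1$, and let $\rho$ be the latent correlation. If the TDs are defined, Eqs. (4)–(6) give
$$\big(1-\tau_{(1,3|2)}\big)\big(1+\tau_{(1,3|4)}\big)=\rho^2 .$$
One factor has absolute value at most $|\rho|$, so one of the two TDs has absolute value at least $1-|\rho|$. This holds whatever the causal relation between $L_1$ and $L_2$.

### 5.2 IDENTIFICATION OF CAUSAL ORDER

Call two latent variables *unconfounded* if no third latent variable has a directed path to each of them that avoids the other.

**Theorem 5.4.** *In model (1) with Assumptions 2.1 and 2.2, let $L_a\neq L_b$ be unconfounded, with one an ancestor of the other. Let $X_i\ne X_j$ be pure children of $L_a$, and let $X_k$ be a pure child of $L_b$. For any $1\le m\le n-2$ at which $\tau^{(n)}_{(i,k|j)}$ is defined, it is zero if $L_a$ is the ancestor and strictly positive if $L_b$ is the ancestor.*

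Since the conclusion holds for each such $X_k$, it includes the original formulation in terms of the existence of a child with vanishing TD.

## 6 ANALYSIS OF THE PROOF

The proof of Theorem 5.1 uses only Eqs. (2) and (4)–(6). Its forward direction is the cancellation of loadings observed by Anonymous (2027), applied directly to the latent variables instead of to sums over their noises.

The new step is the converse. Working with one reference requires showing that a rational function of the model parameters is nonzero, and that function has zeros (Example B.1). Multiplying the constraints from two references removes all higher-order cumulants, so no accidental cancellation remains to be excluded.

The equation $\mathbf L=\mathbf A\mathbf L+\mathbf E_{\mathbf L}$ enters only through Eq. (2). The same proof therefore covers any latent vector that has finite third moments, satisfies Eq. (2), and is independent of the measurement noises. Its causal mechanisms may be nonlinear or cyclic.

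## 7 CONCLUSION

The Triplet Difference cluster theorem follows from reciprocity and the strict Cauchy–Schwarz inequality. Among the higher-order TDs, those with $n=2m+1$ admit the same proof, and all others identify clusters only generically. These results concern population cumulants. The separation in Example 5.3 may be useful for a finite-sample analysis.

## A PROOFS OF THEOREMS

**Proof of Theorem 5.1.**

*Case 1: $a=b$.* By Eq. (4), $Q(X_i,X_k)$ and $Q(X_j,X_k)$ both equal $Q(L_a,S_k)$. Hence $\tau_{(i,j|k)}=0$.

*Case 2: $a\ne b$.* The references $X_u$ and $X_v$ exist by Assumption 2.2. Suppose that both TDs are zero. By Eqs. (4) and (5),
$$\tau_{(i,j|u)}=b_u^2\big[\operatorname{Var}(L_a)-Q(L_b,L_a)\big],\qquad \tau_{(i,j|v)}=b_v^2\big[Q(L_a,L_b)-\operatorname{Var}(L_b)\big].\tag{7}$$
Both brackets are then zero, so Eq. (6) gives
$$\operatorname{Var}(L_a)\operatorname{Var}(L_b)=Q(L_b,L_a)\,Q(L_a,L_b)=\operatorname{Cov}(L_a,L_b)^2 .$$
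This contradicts Eq. (2). □

This completes the proof of the main theorem. In the two remaining proofs, $Q$ stands for $Q_{n,m}$. Eq. (7) still holds for defined TDs, because it uses only Eqs. (4) and (5).

**Proof of Proposition 5.2.**

(i) Case 1 above uses only Eq. (4). Case 2 applies unchanged when $n=2m+1$, since Eq. (6) then holds.

(ii) Write $L_b=T+E_{L_b}$ with $T=(\mathbf A\mathbf L)_b$. Neither $L_a$ nor any parent of $L_b$ descends from $L_b$, so $(L_a,T)$ is a fixed function of the other noises. By Eqs. (7) and (4),
$$\tau^{(n)}_{(i,j|v)}=b_v^2\big[Q(L_a,T)-\operatorname{Var}(T)-\operatorname{Var}(E_{L_b})\big].$$
Only the last term depends on the law of $E_{L_b}$, which proves the claim.

(iii) Put
$$g_s=2^s+2^{n-s},\qquad d=g_m-g_{m+1}=2^{n-m-1}-2^m,\qquad \lambda=\tfrac12(5g_m-7g_{m+1}).$$
Then $\lambda+g_m=7d/2$ and $\lambda+g_{m+1}=5d/2$. We have $d\ne0$ because $n\ne2m+1$. We also have $\lambda\ne0$: powers of two are $1$, $2$ or $4$ modulo $7$, so $7$ does not divide $g_m$. Choose any $\mu\notin\{0,-\lambda-g_0\}$.

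Take three latent roots $Z_0,Z_1,Z_2$ and two further latent variables
$$L_a=Z_0+Z_1+2Z_2+E_{L_a},\qquad L_b=Z_0+2Z_1+Z_2+E_{L_b}.$$
Give each of the five latent variables two pure children with non-Gaussian measurement noises. Let $Z_0,Z_1,Z_2,E_{L_a},E_{L_b}$ have unit variances and $n$-th cumulants $\varepsilon\lambda,\varepsilon,\varepsilon,\varepsilon\mu,\varepsilon\mu$, respectively.

Such laws exist for small $\varepsilon>0$. Let $h$ be the degree-$n$ Legendre polynomial on $[-1,1]$, extended by zero and scaled so that $\int t^nh(t)\,dt=1$. For small $|x|$, adding $xh$ to the standard normal density gives a density with the same moments below order $n$ and with $n$-th moment shifted by $x$. Its $n$-th cumulant is $x$, so it is non-Gaussian when $x\neq0$.

In this model, $\operatorname{Var}(L_a)=\operatorname{Var}(L_b)=7$ and $\operatorname{Cov}(L_a,L_b)=5$. Moreover,
$$\mathcal C(L_a^s,L_b^{n-s})=\mathcal C(L_b^s,L_a^{n-s})=\varepsilon(\lambda+g_s)\qquad(1\le s\le n-1).$$
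Hence $Q(L_a,L_b)=Q(L_b,L_a)=\frac{7d/2}{5d/2}\cdot5=7$. Both $L_a$ and $L_b$ have $n$-th cumulant $\varepsilon(\lambda+g_0+\mu)\ne0$. So both TDs in Eq. (7) are defined and zero.

Every other reference is a child of a root $Z_c$, whose $n$-th cumulant is nonzero. Eqs. (4) and (5) give $Q(L_a,Z_c)=Q(L_b,Z_c)=1$, so these TDs are also defined and zero. □

**Proof of Theorem 5.4.**

Let $P$ be the ancestor in the pair and $D$ the descendant. Substitute the structural equations repeatedly into that of $D$, without ever expanding $P$. This gives $D=cP+W$, where $W$ combines the noises of $D$ and of the latent variables with a directed path to $D$ avoiding $P$.

None of these variables is an ancestor of $P$. For $D$ this is acyclicity. For any other, a path to $P$ would avoid $D$ by acyclicity and so would make it a confounder. Thus $W$ is independent of $P$.

We have $\operatorname{Var}(W)>0$ by Eq. (2). Also $c\ne0$, since otherwise $L_a$ and $L_b$ would be independent and the TD undefined. As in Eq. (7),
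$$\tau^{(n)}_{(i,k|j)}=b_j^2\big[\operatorname{Var}(L_a)-Q(L_b,L_a)\big].$$

*Case 1: $L_b=cL_a+W$.* Eqs. (4) and (5) give $Q(L_b,L_a)=\operatorname{Var}(L_a)$, so the TD is zero.

*Case 2: $L_a=cL_b+W$.* They give $Q(L_b,L_a)=c^2\operatorname{Var}(L_b)$, so the TD equals $b_j^2\operatorname{Var}(W)>0$. □

## B ADDITIONAL EXAMPLES

Both examples use the third-order TD. Every latent variable has two pure children with unit loadings. The latent noises $E_1,E_2,\dots$ are centered Poisson variables, whose variance and third cumulant both equal the rate.

**Example B.1 (A reference below the later parent is not enough).** With rates $1$, $1$ and $3/13$, let
$$L_1=E_1,\qquad L_2=2L_1+E_2,\qquad L_3=L_1+L_2+E_3=3E_1+E_2+E_3 .$$
Then $\mathcal C(L_2,L_3)=7$, $\mathcal C(L_2,L_3^2)=19$ and $\mathcal C(L_2^2,L_3)=13$. Therefore
$$Q(L_2,L_3)=\tfrac{133}{13}=\operatorname{Var}(L_3).$$
Let $X_i,X_u$ be the children of $L_2$, and $X_j,X_v$ those of $L_3$. The noise $E_3$ reaches $X_j$ and $X_v$ but not $X_i$. From this pattern, Case 2 of the original proof infers $\tau_{(i,j|v)}\ne0$, whereas Eq. (7) gives $\tau_{(i,j|v)}=0$. The other reference separates the clusters, as Theorem 5.1 guarantees: $\tau_{(i,j|u)}=5-\frac{91}{19}=\frac4{19}$.

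**Example B.2 (The compared variables need single parents).** With both rates equal to $1$, let $L_1=E_1$ have children $X_1,X_2$, and let $L_2=2L_1+E_2$ have children $X_3,X_4$. Add an observed variable $X_5$ with
$$S_5=(1-2t)L_1+tL_2=E_1+tE_2 .$$
Then $\tau_{(1,5|2)}=0$, and
$$\tau_{(1,5|3)}=\tau_{(1,5|4)}=4-\frac{(4+t)(2+t)}{2+t^2}.$$
This equals $0$ at $t=2$ and $-1$ at $t=1$. The two models have the same graph, yet the criterion accepts $\{X_1,X_5\}$ in one and rejects it in the other.

## C RELATED WORK

### C.1 CAUSAL CLUSTERS WITH LATENT VARIABLES

Silva et al. (2006) identify clusters from covariance constraints. The Triad constraint (Cai et al., 2019) and the GIN condition (Xie et al., 2020) use the independence of constructed residuals. The scheme of testing a pair against every reference comes from the Triad setting. Using a second child of one parent as the separating reference is also established, for example in the proof of Theorem 3.4 of Cai et al. (2025) and in Anonymous (2027). Our argument takes such a reference on both sides.

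### C.2 HIGHER-ORDER CUMULANTS FOR CAUSAL DISCOVERY

Ratios of mixed cumulants as slopes unaffected by measurement error go back to Geary (1942). The ratio $Q_{n,m}$ appears in Cai et al. (2023) and Chen et al. (2024) as a squared mixing coefficient, for two variables that share a single independent component.

Dodge & Rousson (2001) orient a regression using third moments. Wang & Drton (2020) compare a higher-moment slope with the least-squares slope, and prove that they differ in the wrong direction for generic error moments, under a faithfulness condition. After clearing denominators, the two brackets in Eq. (7) are, up to sign, minors of the two cumulant matrices in Example 2 of Schkoda et al. (2024), evaluated on the latent pair.

The individual constraints are thus familiar. What this paper adds is the observation that their product contradicts the strict Cauchy–Schwarz inequality, and that this proves the cluster theorem. We have not seen this argument in earlier work.
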